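\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the Finite-Size Limits of Root-Finding in Randomly Growing Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Justice and Shyamalkumar determined the lower tail of a Poisson product of uniform random variables that arises in root-finding when the size of the tree tends to infinity. We show how far this tail describes a tree with $n$ vertices, and what takes its place afterwards. Let $K(n,\eps)$ be the least number of vertices that an algorithm must return in order to include the root with probability $1-\eps$. For uniform attachment, affine preferential attachment, and diffusion over a $d$-regular tree with $d\geq3$, we determine $K(n,\eps)$ up to a power of $\log(1/\eps)$, simultaneously for all $n\geq2$ and $\eps\leq e^{-2}$. For uniform attachment, and for preferential attachment once $\eps$ is below a certain power of $n$, the answer is given by the Poisson product until $\log(1/\eps)$ reaches order $(\log n/\log\log n)^2$, and no further. At error $\eps=\exp(-x\log^2n)$ we find a sharp threshold $x_*$: for large $n$, polynomially many vertices can be ruled out if $x<x_*$, while $K(n,\eps)=n$ if $x>x_*$. The threshold is $1.544\ldots$ for uniform attachment and $(e^2+1)/8$ for the Barab\'asi--Albert tree.
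\end{abstract}

\section{Introduction}

The shape of a randomly growing tree says a great deal about where the tree began. A root-finding algorithm is shown the unlabeled tree $T_n$ on $n$ vertices and returns a set of vertices that is meant to contain the first one. We write $K(n,\eps)$ for the least $K$ such that some algorithm always returns at most $K$ vertices and misses the root with probability at most $\eps$. Bubeck, Devroye and Lugosi \cite{bdl} showed that for uniform and preferential attachment this number stays bounded as $n\to\infty$. Their analysis of uniform attachment ranks the vertices by the subtree product
$$\varphi(v)=\prod_{u\neq v}|(T_n,v)_{u\downarrow}|,$$
where $(T_n,v)_{u\downarrow}$ is the subtree at $u$ when $T_n$ is rooted at $v$. Passing to the limit leads them, and later \cite{khim} and \cite{reddad}, to the random variable
$$X=\prod_{i=1}^{\infty}\min\left\{\sum_{k=1}^iE_k,1\right\},\qquad E_1,E_2,\ldots\stackrel{iid}\sim\text{Exp}(\lambda),$$
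with $\lambda=1$ in the case of uniform attachment. Justice and Shyamalkumar \cite{js} wrote $X$ as a product of a Poisson number of uniforms and found its lower tail.

\vspace{2mm}

\noindent\textbf{Theorem 3 from \cite{js}}: For every $\lambda>0$, as $t\to0$,
\begin{equation}\label{JS}
\log\prob(X\leq t)=-\left(\sqrt{\log(1/t)}-\sqrt{\lambda}\right)^2+O(\log\log(1/t)).
\end{equation}

\vspace{2mm}

As an estimate for $X$, this leaves little room for improvement. However, $X$ only appears after $n$ has been sent to infinity, while \eqref{JS} concerns very small probabilities. We ask how small the error can be made in a tree of a given size, and for which errors \eqref{JS} gives the right answer.

The best bounds that we know of are functions of $\eps$ alone. Addario-Berry, Fontaine, Khanfir, Langevin and T\^etu \cite{afklt} proved that $\sup_nK(n,\eps)=\exp(\Theta(\sqrt{\log(1/\eps)}))$ for uniform attachment and regular trees, the lower bound for uniform attachment being from \cite{bdl}; see also \cite{cdl}. Contat, Curien, Lacroix, Lasalle and Rivoirard \cite{eve} obtained the optimal size $\eps^{-1+o(1)}$ for the Barab\'asi--Albert tree. Building on \cite{shah}, Crane and Xu \cite{crane} showed that ranking by $\varphi$ is optimal for every $n$ in these models. At errors of the form $\exp(-x\log^2n)$, the upper bound of \cite{afklt} is an unspecified power of $n$, and that of \cite{eve} exceeds $n$.

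We work with a family of trees indexed by the same rate $\lambda$ as above. Let
$$\lambda\in(0,1]\cup\left\{\frac{d-1}{d-2}:d=3,4,\ldots\right\},\qquad\beta=\lambda-1,$$
and give a vertex of degree $j$ the weight $w(j)=\lambda-\beta(j-1)$. A tree with $m$ vertices then has total weight $m+2\beta$. The tree $T_2$ is the edge $\{1,2\}$, the root is vertex $1$, and vertex $m+1$ attaches to a vertex of $T_m$ chosen with probability proportional to weight. The case $\lambda=1$ is uniform attachment. The cases $\lambda<1$ are affine preferential attachment, with the Barab\'asi--Albert tree at $\lambda=1/2$. The case $\lambda=(d-1)/(d-2)$ is diffusion over the $d$-regular tree. Throughout, $\lambda$ is fixed and
$$h=\log n,\qquad L=\log(1/\eps).$$
The positive constants $c$ and $C$ may change from line to line. They and the constants in $O(\cdot)$ depend only on $\lambda$ and on parameters declared to be fixed.

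In Section 2 we give a finite counterpart of the Poisson representation in \cite{js}, together with a moment bound that holds outside an event of very small probability. In Section 3 we use them to find $\log K(n,\eps)$ for all $n\geq2$ and $L\geq2$, with the same error term $O(\log L)$ as in \eqref{JS}. It follows that, up to a power of $L$, we have $K(n,\eps)=n^{1-\lambda}\prob(X\leq t)/t$, where $t=\eps$ if $\lambda=1$ and $t=\eps n^{\lambda}$ if $\lambda<1$. This holds for $0<\log(1/t)\leq\lambda(h/\log h)^2$, and the constant $\lambda$ in this range cannot be increased. We then turn to $\eps=\exp(-xh^2)$. For $x<\lambda/2$ the optimal set has $n^{I(x)+o(1)}$ vertices, with an explicit $I(x)<1$. In Section 4 we show that for $\lambda/2<x<x_*$ it contains all but $n^{J(x)+o(1)}$ vertices, with an explicit $J(x)\in(0,1)$, and that for $x>x_*$ and large $n$ it is the whole tree.

\section{A Discrete Representation and a Moment Bound}

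We model the unlabeled tree by permuting the labels of $T_n$ uniformly at random. Every growth history of a given tree has the same probability, proportional to $\prod_v\prod_{1\leq j<\deg v}w(j)$. By the hook formula, $(n-1)!/\varphi(v)$ of these histories start at $v$. Hence, as in \cite{shah,crane}, the conditional probability that $v$ is the root is
$$\pi(v)=\frac{1/\varphi(v)}{\sum_u1/\varphi(u)}.$$
An algorithm that returns the set $H$ therefore has error $\E\sum_{v\notin H}\pi(v)$. For the same reason,
\begin{equation}\label{root}
\prob(\pi(1)\leq\delta)=\E\sum_v\pi(v)\mathbf{1}\{\pi(v)\leq\delta\}.
\end{equation}

Root $T_n$ at vertex $1$ and let $s_u$ be the size of the subtree at $u$. We write $u\preceq v$ if $u\neq1$ and $u$ lies on the path from $1$ to $v$, allowing $u=v$. Define
$$S(v)=\sum_{u\preceq v}\log\frac{n}{s_u},\qquad\bar\pi(v)=\prod_{u\preceq v}\min\left\{\frac{2s_u}{n},1\right\}.$$
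Passing from the parent of $u$ to $u$ multiplies $\pi$ by $s_u/(n-s_u)$. Comparing $v$ first with the root, and then with the last vertex on its path whose subtree has more than $n/2$ vertices, we get
\begin{equation}\label{sandwich}
\pi(1)e^{-S(v)}\leq\pi(v)\leq\bar\pi(v).
\end{equation}
Note also that $e^{-S(v)}\leq\bar\pi(v)\leq1$.

Let $P_m$ be the \emph{planted} tree with $m$ vertices, grown from a single vertex by giving weight $\lambda-\beta j$ to a vertex with $j$ children. Deleting the edge $\{1,2\}$ splits $T_n$ into two trees, and given their sizes these are planted trees. By symmetry, $\prob(s_2\geq n/2)\geq1/2$. The \emph{size set} of a non-root vertex $v$ of $P_m$ is the set of subtree sizes along the path from the root to $v$, with the root excluded. Put
$$a_k=\prod_{j=1}^{k-1}\left(1+\frac{\beta}{j}\right),\qquad\text{so that}\qquad ck^{\beta}\leq a_k\leq Ck^{\beta}.$$
The following lemma is a routine enumeration of increasing trees, in the style of \cite{bfs}.

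\begin{lemma}\label{chain}
Let $F\subseteq\{1,\ldots,m-1\}$ have least element $k$. The expected number of vertices of $P_m$ with size set $F$ is
$$\frac{a_k}{a_m}\prod_{j\in F}\frac{\lambda}{j}.$$
\end{lemma}

\begin{proof}
Give an increasing tree the mass $\prod_v\prod_{0\leq j<c_v}(\lambda-\beta j)$, where $c_v$ is the number of children of $v$. The law of $P_m$ is proportional to mass. The weights in a planted tree of size $i$ add up to $i+\beta$, so the total mass of the trees of size $m$ is $t_m=\prod_{i=1}^{m-1}(i+\beta)=(m-1)!\,a_m$.

Mark a child of the root whose subtree has size $k$, and cut this subtree off. If the root has $c$ children left, its factor in the original mass is $\lambda\prod_{0\leq j<c}(1-\beta j)$. Apart from the factor $\lambda$, this amounts to lowering the weight of the root by $\beta$, after which the weights in a tree of size $i$ add up to $i$. The remaining trees thus contribute $\lambda(m-k-1)!$, and the expected number of children of the root with subtree size $k$ is
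$$\binom{m-1}{k}\frac{t_k\,\lambda(m-k-1)!}{t_m}=\frac{\lambda}{k}\,\frac{a_k}{a_m}.$$
Since the mass factorizes, the marked subtree has the law of $P_k$. The result follows by induction on $|F|$.
\end{proof}

In the variable $z=\log(n/j)$, the factors $\lambda/j$ become the intensity $\lambda\,dz$ of a Poisson process, which is now confined to $[0,h]$. This suggests the definition
\begin{equation}\label{Psi}
\Psi(\theta)=\int_0^h\left(\lambda e^{-\theta z}-\beta-\theta\right)_+dz,\qquad0\leq\theta\leq1.
\end{equation}

A bound in expectation will not be enough for us, because we can only neglect events of probability less than $\eps$. To get a stronger bound we replace subtree sizes by arrival times, much as is done for degrees in \cite{eve}. We also use the rising factorial $f(z)=z(z+1)\cdots(z+p-1)$. It is increasing and convex on $[0,\infty)$, and
\begin{equation}\label{rising}
z\,(f(z+1)-f(z))=pf(z).
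\end{equation}

\begin{lemma}\label{moment}
For all $n\geq2$, $\theta\in[0,1]$ and integers $p\geq5$, with probability at least $1-3e^{-p}$,
$$\sum_v\bar\pi(v)^{\theta+5/p}\leq p^Ce^{\Psi(\theta)}.$$
\end{lemma}

\begin{proof}
By Lemma \ref{sizes} in the appendix, there is $A=Cp^2\geq1$ such that, outside an event of probability $e^{-p}$, we have $2s_u/n\leq(A/u)^{1-2/p}$ for all $u\geq2$. Since $(\theta+5/p)(1-2/p)\geq\theta+1/p$, we then have $\bar\pi(v)^{\theta+5/p}\leq r_v$, where
$$r_v=\prod_{u\preceq v}g_u,\qquad g_u=\min\{A/u,1\}^{\theta+1/p}.$$
The value of $r_v$ is known as soon as $v$ arrives. Let $V_m=\sum_{v\leq m}w(\deg_{T_m}v)\,r_v$, and let $\xi\in[0,1]$ be the value of $r$ at the parent of $m+1$. Then
$$\E[\xi\mid T_m]=\frac{V_m}{m+2\beta},\qquad r_{m+1}=g_{m+1}\xi,\qquad V_{m+1}=V_m+(\lambda g_{m+1}-\beta)\xi.$$
Put $\gamma_m=(\lambda g_{m+1}-\beta)_+$, which is at most $\lambda-\beta=1$. By convexity and \eqref{rising},
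$$\E[f(V_{m+1})\mid T_m]\leq f(V_m)+\frac{\gamma_mV_m}{m+2\beta}\left(f(V_m+1)-f(V_m)\right)=f(V_m)\left(1+\frac{p\gamma_m}{m+2\beta}\right).$$
We have $V_2\leq4$, and $\gamma_m$ is nonincreasing. Comparing a sum with an integral gives
$$\|V_m\|_p\leq(p+4)\exp\left\{\sum_{j=2}^{m-1}\frac{\gamma_j}{j+2\beta}\right\}\leq CpA\exp\left\{\int_0^{\log m}(\lambda e^{-\theta z}-\beta)_+\,dz\right\}.$$
Now $g_{m+1}\leq A^2m^{-\theta-1/p}$, and $a_+-\theta\leq(a-\theta)_+$ for every real $a$. For $m\leq n$ it follows that
$$\|g_{m+1}V_m\|_p\leq p^Cm^{-1/p}e^{\Psi(\theta)}.$$
Since $\sum_mm^{-1-1/p}\leq p+1$, Minkowski's inequality shows that
$$Q=\sum_{m=2}^{n-1}\E[r_{m+1}\mid T_m]=\sum_{m=2}^{n-1}\frac{g_{m+1}V_m}{m+2\beta}$$
satisfies $\|Q\|_p\leq p^Ce^{\Psi(\theta)}$. By Markov's inequality, $Q\leq e\|Q\|_p$ outside an event of probability $e^{-p}$. Finally, $e^r\leq1+2r$ on $[0,1]$, so successive conditioning gives $\E\exp\{\sum_{v\geq3}r_v-2Q\}\leq1$. Hence $\sum_vr_v\leq2+2Q+p$ outside a third event of probability $e^{-p}$.
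\end{proof}

One consequence is a crude tail bound for the root that holds for every $n$.

\begin{corollary}\label{crude}
For all $n\geq2$ and $\delta>0$, we have $\prob(\pi(1)\leq\delta)\leq C\delta^{\lambda/8}$.
\end{corollary}

\begin{proof}
Let $\theta_0=1-\lambda/4\geq1/2$. Since $\beta+\theta_0>0$, we have $\Psi(\theta_0)\leq\lambda/\theta_0\leq4$. Applying Lemma \ref{moment} at $\theta_0$ for every $p\geq40/\lambda$ shows that $\E\sum_v\pi(v)^{1-\lambda/8}\leq C$. The claim now follows from \eqref{root}.
\end{proof}

\section{Tight Bounds for Every Tree Size}

We can now prove our first main result. Its upper bound estimates the size of a list by a power sum of the posterior, as in Ar\i kan's work on guessing \cite{arikan}. Its lower bound applies to all algorithms.

\begin{theorem}\label{main}
With $\Psi$ as in \eqref{Psi}, let
$$\kappa=\kappa(L)=\min_{0\leq\theta<1}\frac{\Psi(\theta)+\theta L}{1-\theta}.$$
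Then for all $n\geq2$ and $0<\eps\leq e^{-2}$,
$$|\log K(n,\eps)-\kappa|\leq C\log L.$$
\end{theorem}

\begin{proof}
The minimum exists because the ratio is continuous and tends to infinity as $\theta\to1$. Evaluating at $1-\lambda/4$ shows that $0\leq\kappa\leq CL$ for $L\geq1$. From now on $\theta$ denotes a minimizer, so that
$$\frac{\theta}{1-\theta}\leq\frac{\kappa}{L}\leq C.$$
Thus $\theta$ is bounded away from $1$, and $\kappa$ is a nondecreasing $C$-Lipschitz function of $L\geq1$. Since $K(n,\eps)$ is monotone in $\eps$, we may assume that $L$ is large.

\emph{Upper bound.} Let $p=\lceil L\rceil+2$ and $\alpha=\theta+5/p<1$. By Lemma \ref{moment} and \eqref{sandwich}, we have $\sum_v\pi(v)^\alpha\leq W:=p^Ce^{\Psi(\theta)}$ outside an event of probability $3e^{-p}<\eps/2$. When this holds, every vertex other than the $K$ most likely ones has $\pi(v)^\alpha\leq W/K$. These vertices have total posterior probability at most $W(W/K)^{(1-\alpha)/\alpha}$, which is at most $\eps/2$ as soon as
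$$\log K\geq\frac{\log W+\alpha(L+\log2)}{1-\alpha}.$$
The right side is $\kappa+O(\log L)$, because $\alpha-\theta=O(1/L)$ and $\kappa\leq CL$.

\emph{Lower bound.} We show that for some constant $C_0$,
\begin{equation}\label{goal}
\text{every algorithm of size at most $e^{\kappa}L^{-C_0}$ has error greater than $e^{-L}L^{-C_0}$.}
\end{equation}
Applying \eqref{goal} with $L-C_0\log L$ in place of $L$ then proves the theorem, since $\kappa$ is Lipschitz.

Let $y\in(0,h]$ be the right endpoint of the interval on which the integrand in \eqref{Psi} is positive, and put
$$\mu=\int_0^y\lambda ze^{-\theta z}\,dz,\qquad\ell=y+\mu=-\Psi'(\theta).$$
The derivative of the ratio defining $\kappa$ equals $(L+\kappa-\ell)/(1-\theta)$ at the minimizer. It is nonnegative, and it vanishes if $\theta>0$. As $\kappa=\Psi(\theta)+\theta(L+\kappa)$, we obtain
\begin{equation}\label{saddle}
\ell\leq L+\kappa\leq CL,\qquad\kappa=\Psi(\theta)+\theta\ell=\int_0^y\lambda e^{-\theta z}\,dz-\beta y+\theta\mu.
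\end{equation}
In particular $\kappa\leq Cy$. If $y\leq2$, then \eqref{goal} concerns only the empty set once $C_0$ is large, so we assume that $y>2$. Let $N$ be the number of vertices with $S(v)\leq\ell+3$. We claim that
\begin{equation}\label{first}
\E N\geq ce^{\kappa}/\sqrt{L}.
\end{equation}

To see this, condition on $s_2=m\geq n/2$, and write $z_j=\log(n/j)$ and $k_0=\lceil me^{-y}\rceil$. Since $y\leq h$, we have $me^{-y}\geq1/2$, and so $me^{-y}\leq k_0\leq2me^{-y}<m$. In the planted tree at vertex $2$, consider the vertices with size set $\{k\}\cup F$, where
$$k_0/2\leq k\leq k_0,\qquad F\subseteq\{k_0+1,\ldots,m-1\},\qquad\sum_{j\in F}z_j\leq\mu.$$
They have $S(v)\leq\log2+(y+\log4)+\mu\leq\ell+3$. Also, the sum of $\lambda a_k/(ka_m)$ over these $k$ is at least $ce^{-\beta y}$. For $k_0<j<m$, let $q_j=\lambda e^{-\theta z_j}/j$, let the $B_j$ be independent Bernoulli variables with means $q_j/(1+q_j)$, and let $Y=\sum_jz_jB_j$. Lemma \ref{chain} gives
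\begin{equation}\label{tilt}
\E[N\mid s_2=m]\geq ce^{-\beta y}\sum_F\prod_{j\in F}\frac{\lambda}{j}=ce^{-\beta y}\prod_j(1+q_j)\;\E\left[e^{\theta Y}\mathbf{1}\{Y\leq\mu\}\right].
\end{equation}

Let $b=\min\{y,1/\theta\}$, so that $1\leq b\leq CL$. For $i=0,1,2,3$, the function $z^ie^{-\theta z}$ is unimodal and at most $Cb^i$ on $[0,y+1]$. Since $1/j=z_j-z_{j+1}+O(j^{-2})$, it follows that
$$\sum_jq_jz_j^i=\int_0^y\lambda z^ie^{-\theta z}\,dz+O(b^i),\qquad\sum_jq_j^2z_j^i=O(b^i),$$
and the integral lies between $cb^{i+1}$ and $Cb^{i+1}$. Therefore
$$\sum_j\log(1+q_j)=\int_0^y\lambda e^{-\theta z}\,dz+O(1),\qquad\E Y=\mu+O(b).$$
Moreover, $\Var(Y)$ has order $b^3$ when $b$ is large, and the third absolute central moments of the summands of $Y$ add up to $O(b^4)$. The error in the Berry--Esseen theorem is thus $O(b^{-1/2})$. Choosing first $C_1$ and then $b_0$ large enough, we find that
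$$\prob(\mu-C_1b<Y\leq\mu)\geq(cC_1-C)\,b^{-1/2}\geq b^{-1/2}\qquad\text{for }b\geq b_0.$$
Since $\theta b\leq1$, the last expectation in \eqref{tilt} is at least $cb^{-1/2}e^{\theta\mu}$. For $b<b_0$ the event $\{Y=0\}$ gives the same bound, because $\mu$ and $\sum_jq_j$ are then bounded. Together with \eqref{saddle} and $\prob(s_2\geq n/2)\geq1/2$, this proves \eqref{first}.

We next bound the second moment of $N$. For every integer $p\geq L$, Lemma \ref{moment} and \eqref{saddle} show that, with probability at least $1-3e^{-p}$,
$$N\leq e^{(\theta+5/p)(\ell+3)}\sum_v\bar\pi(v)^{\theta+5/p}\leq p^Ce^{\kappa}.$$
Hence $\E N^2\leq L^Ce^{2\kappa}$, and the Paley--Zygmund inequality gives $\prob(N\geq\E N/2)\geq2L^{-C_2}$ for some $C_2$. By Corollary \ref{crude}, there is $C_3$ with $\prob(\pi(1)\leq L^{-C_3})\leq L^{-C_2}$. In view of \eqref{sandwich}, with probability at least $L^{-C_2}$ there are at least $\E N/2$ vertices with $\pi(v)\geq L^{-C_3}e^{-\ell-3}$. An algorithm of size at most $\E N/4$ omits at least $\E N/4$ of them. By \eqref{first} and \eqref{saddle}, its error is at least $L^{-C}e^{\kappa-\ell}\geq L^{-C}e^{-L}$. This proves \eqref{goal}.
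\end{proof}

The next result identifies the range in which the tail of $X$ gives the optimal size.

\begin{corollary}\label{range}
Let $\lambda\leq1$, $n\geq16$ and $L\geq2$. Put $t=\eps$ if $\lambda=1$ and $t=\eps n^\lambda$ if $\lambda<1$. Suppose that $t<1$, and let $K_X=n^{1-\lambda}\prob(X\leq t)/t$.
\begin{enumerate}
\item[(a)] If $\log(1/t)\leq\lambda(h/\log h)^2$, then $\log K(n,\eps)=\log K_X+O(\log L)$.
\item[(b)] Fix $\delta>0$. If $\log(1/t)\geq(1+\delta)^2\lambda(h/\log h)^2$ and $n$ is large enough, then $\log K(n,\eps)\leq\log K_X-L^c$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\log(1/t)=\lambda q^2$ with $q>0$. By \eqref{JS},
$$\log K_X=(1-\lambda)h+2\lambda q+O(\log L),$$
so by Theorem \ref{main} it suffices to compare $\kappa$ with $(1-\lambda)h+2\lambda q$. If $\lambda<1$, then $L=\lambda h+\lambda q^2$, and dropping the positive part in \eqref{Psi} gives
\begin{equation}\label{PA}
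\Psi(\theta)+\theta L\geq(1-\lambda)(1-\theta)h+\lambda\left(\int_0^he^{-\theta z}\,dz+\theta q^2\right),
\end{equation}
with equality for $\theta\leq1-\lambda$. If $\lambda=1$, then $L=q^2$ and $\Psi(\theta)\leq\int_0^he^{-\theta z}\,dz$. In both cases, the choice $\theta=1/q$ shows for large $q$ that
\begin{equation}\label{deficit}
\kappa\leq(1-\lambda)h+2\lambda q-\lambda qe^{-h/q}+O(1).
\end{equation}
This extends to all $q$ because $\kappa$ is monotone in $L$, and it gives the upper bound in (a). In case (b) we have $h\leq q^{1+\delta/2}$ and $L\leq2q^2$ for large $n$. Thus $qe^{-h/q}\geq qh^{-1/(1+\delta)}\geq L^c$, and (b) follows from \eqref{deficit}.

For the lower bound in (a), note that $\kappa\geq(1-\lambda)h$, so we may assume that $q\geq1$. Let $y=q\log q$, which is at most $h$ because $q\leq h/\log h$. The convex function $\Phi(\theta)=\int_0^ye^{-\theta z}\,dz+\theta q^2$ has value $2q-1$ and derivative $q+y$ at $\theta=1/q$. Its tangent there gives
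$$\Phi(\theta)\geq2q-2-\log q+\theta y\qquad\text{for all }\theta\geq0.$$
We conclude by \eqref{PA} if $\lambda<1$, and by $\Psi(\theta)+\theta L\geq\Phi(\theta)-\theta y$ if $\lambda=1$.
\end{proof}

\begin{remark}
The known orders of magnitude are recovered when $n$ is large compared with $1/\eps$. For $\lambda=1$, part (a) gives $\log K(n,\eps)=2\sqrt L+O(\log L)$, a sharper form of the bound in \cite{afklt}. For $\lambda<1$ and $\eps\geq n^{-\lambda}$, the choice $\theta=1-\lambda$ and the bound $\Psi(\theta)\geq(1-\lambda-\theta)L/\lambda$ give $\kappa=(1-\lambda)L/\lambda+O(1)$, in agreement with \cite{eve} at $\lambda=1/2$. Corollary \ref{range} shows that this power law ends abruptly at $\eps=n^{-\lambda}$. In the Barab\'asi--Albert tree, $n^{1/2+o(1)}$ vertices are needed for error $n^{-1/2}$, and $n^{1/2+o(1)}$ vertices still suffice for any error of the form $\exp(-o(\log^2n))$.
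\end{remark}

On the scale $L\asymp h^2$, the size of the tree affects the leading term.

\begin{corollary}\label{curve}
Fix $x>0$ and let $\eps=\exp(-xh^2)$. As $n\to\infty$, we have $\log K(n,\eps)=I(x)h+O(\log h)$, where
$$I(x)=\min_{\tau\geq0}\left\{\int_0^1(\lambda e^{-\tau s}-\beta)_+\,ds+\tau x\right\}.$$
Moreover, $I(x)<1$ for $x<\lambda/2$ and $I(x)=1$ for $x\geq\lambda/2$.
\end{corollary}

\begin{proof}
Substitute $\theta=\tau/h$ and $z=hs$ in Theorem \ref{main}. By comparison with $\tau=0$, both minimizations may be restricted to $\tau\leq1/x$. On that range, the ratio defining $\kappa$ differs by $O(1)$ from $h$ times the expression in braces. That expression is convex in $\tau$, with value $1$ and derivative $x-\lambda/2$ at $\tau=0$.
\end{proof}

\begin{remark}
For uniform attachment, the graph of $I$ over $(0,1/2)$ is
$$x=\frac{1-(1+\tau)e^{-\tau}}{\tau^2},\qquad I=\frac{2(1-e^{-\tau})}{\tau}-e^{-\tau},\qquad\tau>0.$$
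For the $d$-regular tree, let $\sigma=1-\log(d-1)/(d-2)$. The integral in Corollary \ref{curve} equals $\sigma/\tau$ for $\tau\geq\log(d-1)$ and is smaller otherwise. So $I(x)=2\sqrt{\sigma x}$ up to $x=\sigma/\log^2(d-1)$, and $I(x)<2\sqrt{\sigma x}$ beyond this point.
\end{remark}

\section{A Threshold for Ruling Out a Single Vertex}

For $x>\lambda/2$, the informative quantity is the number of vertices that can be left out. Define
$$G(\tau)=\int_0^1(\lambda e^{\tau s}-\beta)\,ds,\qquad J(x)=\min_{\tau\geq0}\{G(\tau)-\tau x\},\qquad x_*=\min_{\tau>0}\frac{G(\tau)}{\tau}.$$
The function $G$ is convex and grows exponentially, with $G(0)=1$ and $G'(0)=\lambda/2$. It follows that $x_*>\lambda/2$ and that $J$ is continuous. Also, $0<J(x)<1$ for $\lambda/2<x<x_*$, and $J(x)<0$ for $x>x_*$.

The second half of the following proof is a block argument of the kind used for branching random walks \cite{biggins}. The number of generations per block changes with time, as in the time-inhomogeneous setting of \cite{mallein}.

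\begin{theorem}\label{threshold}
Fix $x>\lambda/2$ and let $\eps=\exp(-xh^2)$. If $x<x_*$, then as $n\to\infty$,
$$n-K(n,\eps)=n^{J(x)+o(1)}.$$
If $x>x_*$, then $K(n,\eps)=n$ for all large $n$.
\end{theorem}

\begin{proof}
We first show that no more vertices can be left out. Fix $x'\in(\lambda/2,x)$, let $\tau$ attain $J(x')$, and again write $z_j=\log(n/j)$. Consider either of the two planted trees in $T_n$, and condition on its size $m$. Each term of $S(v)$ is at most $h$, so the terms belonging to vertex $2$ and to $v$ itself change $e^{\tau S(v)/h}$ by a bounded factor. By Lemma \ref{chain}, the expected sum of $e^{\tau S(v)/h}$ over this tree is at most
$$C+C\sum_{k<m}\frac{a_k}{ka_m}\prod_{k<j<m}\left(1+\frac{\lambda e^{\tau z_j/h}}{j}\right)\leq C+C\sum_{k<m}\frac1k\exp\left\{\int_{z_m}^{z_k}(\lambda e^{\tau z/h}-\beta)\,dz\right\}.$$
The integrand is positive, so this is at most $Chn^{G(\tau)}$. By Markov's inequality, with probability at least $3/4$ there are at most $D=Chn^{J(x')}$ vertices with $S(v)>x'h^2$. By \eqref{root}, with probability at least $3/4$ we have $\pi(1)>1/(4n)$. It now follows from \eqref{sandwich} that an algorithm which always omits more than $D$ vertices has error at least $e^{-x'h^2}/(8n)$. This exceeds $\eps$ for large $n$, and therefore
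$$n-K(n,\eps)\leq Chn^{J(x')}.$$
If $x>x_*$, we take $x'>x_*$, and the right side tends to zero. If $x<x_*$, we let $x'\uparrow x$.

It remains to show for $x<x_*$ that $n^{J(x)-o(1)}$ vertices can be left out. This time fix $x'\in(x,x_*)$, and let $\tau>0$ solve $G'(\tau)=x'$. Put
$$\rho(s)=\lambda e^{\tau s},\qquad\eta(r)=r-r\log(r/\lambda)-\beta,\qquad\Gamma(s)=\int_0^s\eta(\rho(z))\,dz.$$
Then $\int_0^1s\rho(s)\,ds=x'$ and $\Gamma(1)=G(\tau)-\tau x'=J(x')>0$. The function $\eta\circ\rho$ is decreasing, so $\Gamma$ is concave, and hence $\Gamma\geq0$ on $[0,1]$. Fix $\delta>0$ so small that
$$x''=\int_0^{1-2\delta}s\rho(s)\,ds>x.$$
We claim that for large $n$, with probability at least $1-2e^{-h^3}$,
\begin{equation}\label{many}
\text{at least $n^{\Gamma(1-2\delta)}$ vertices have }\pi(v)\leq\exp\{-(x''-o(1))h^2\}.
\end{equation}
Given this, omitting the $\lceil n^{\Gamma(1-2\delta)}\rceil$ least likely vertices has error at most $ne^{-(x''-o(1))h^2}+2e^{-h^3}$, which is less than $\eps$. Letting $\delta\downarrow0$ and then $x'\downarrow x$ finishes the proof.

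To prove \eqref{many}, let $m=\lceil n^\delta\rceil$. Start from $T_m$ at time $0$, and let each vertex of degree $j$ give birth at rate $w(j)$. The successive trees have the law of $T_m,T_{m+1},\ldots$. The weight of a vertex jumps by $-\beta$ at a rate equal to that weight. So a vertex that starts as a leaf has expected weight $\lambda e^{-\beta t}$ after time $t$. By convolution, its descendants in generation $k$ are born with intensity $\lambda^kt^{k-1}e^{-\beta t}/(k-1)!$. For $\Delta>1$, the expected number of them that are alive and childless after time $\Delta$ is therefore at least
$$e^{-\lambda}\int_{\Delta-1}^{\Delta}\frac{\lambda^kt^{k-1}e^{-\beta t}}{(k-1)!}\,dt.$$
For $k=\lceil r\Delta\rceil$, Stirling's formula shows that this is $\exp\{\Delta\eta(r)+O(\log\Delta)\}$, uniformly in $r\in[\lambda,\lambda e^\tau]$. Fix $\Delta$ so large that it is at least $2\exp\{\Delta(\eta(r)-\delta/4)\}$ for all such $r$.

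Let $i_*=\lfloor(1-2\delta)h/\Delta\rfloor$, and for $0\leq i<i_*$ let $\rho_i=\rho(i\Delta/h)$ and $k_i=\lceil\rho_i\Delta\rceil$. At time $0$, mark the childless vertices. At time $(i+1)\Delta$, mark the childless vertices that lie $k_i$ generations below a vertex marked at time $i\Delta$. Let $N_i$ be the number of vertices marked at time $i\Delta$.

Given the process up to time $i\Delta$, the count $N_{i+1}$ is a sum of $N_i$ iid nonnegative variables. Their law belongs to a fixed finite family, since the $k_i$ are bounded. They have finite variance, since the family of a vertex grows as a linear birth process. The Chernoff bound for the lower tail thus gives
$$N_{i+1}\geq N_i\exp\{\Delta(\eta(\rho_i)-\delta/4)\}$$
with conditional probability at least $1-e^{-cN_i}$. By Lemma \ref{clock} in the appendix, $N_0\geq cm$ outside an event of probability $Ce^{-cm}$. The left Riemann sums of $\eta\circ\rho$ dominate its integral, so as long as no step has failed,
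$$\log N_i\geq\log(cm)+h\Gamma(i\Delta/h)-\delta h/4\geq\delta h/2+h\Gamma(i\Delta/h)\geq\delta h/2.$$
By induction, $N_{i_*}\geq n^{\Gamma(1-2\delta)}$ outside an event of probability $Ch\exp(-cn^{\delta/2})$.

Now suppose also that the conclusions of Lemma \ref{clock} and of Lemma \ref{sizes} with $p=\lceil h^3\rceil$ hold. All the excluded events together have probability at most $2e^{-h^3}$ for large $n$. A vertex $v$ marked at time $i_*\Delta$ has label at most $me^{i_*\Delta+1}\leq n$, so it belongs to $T_n$. For each $i<i_*$, its path contains $k_i$ vertices born during $(i\Delta,(i+1)\Delta]$. Each such vertex has label $u\geq me^{i\Delta-1}$, and hence $2s_u/n\leq Ch^3/u\leq e^{-i\Delta}$ for large $n$. By \eqref{sandwich},
$$-\log\pi(v)\geq\sum_{i<i_*}k_i\,i\Delta\geq(x''-o(1))h^2,$$
which proves \eqref{many}.
\end{proof}

\begin{remark}
By Theorem \ref{threshold}, an algorithm that is only asked to name one vertex other than the root has optimal error $\exp\{-(x_*+o(1))\log^2n\}$. For uniform attachment,
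$$x_*=\min_{\tau>0}\frac{e^\tau-1}{\tau^2}=1.544\ldots.$$
For the Barab\'asi--Albert tree, $G(\tau)/\tau=(e^\tau-1+\tau)/(2\tau^2)$ is minimized at $\tau=2$, which gives $x_*=(e^2+1)/8=1.048\ldots$.
\end{remark}

\section{Appendix}

We record two standard estimates in the form in which they were used. The first is a P\'olya urn bound on all the subtree sizes at once.

\begin{lemma}\label{sizes}
For all integers $n\geq2$ and $p\geq1$, with probability at least $1-e^{-p}$,
$$s_u/n\leq Cp\,u^{-1+2/p}\qquad\text{for all }2\leq u\leq n.$$
\end{lemma}

\begin{proof}
Let $Z_m$ be the total weight of the subtree at $u$ in $T_m$, which equals its size plus $\beta$. Then $Z_u=\lambda$, and $Z_m$ increases by $1$ with probability $Z_m/(m+2\beta)$. By \eqref{rising},
$$\E f(Z_n)=f(\lambda)\prod_{m=u}^{n-1}\left(1+\frac{p}{m+2\beta}\right)\leq\left(\frac{Cpn}{u}\right)^p.$$
Since $Z_n\geq\min\{\lambda,1\}s_u$, we get $\|s_u/n\|_p\leq Cp/u$. By Markov's inequality, $s_u/n$ exceeds $eu^{2/p}$ times this bound with probability at most $e^{-p}u^{-2}$. Summing over $u\geq2$ completes the proof.
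\end{proof}

The second concerns the continuous-time process in the proof of Theorem \ref{threshold}.

\begin{lemma}\label{clock}
Start the process from $T_m$ at time $0$. Outside an event of probability $Ce^{-cm}$, the tree $T_m$ has at least $cm$ childless vertices, and every vertex $u>m$ is born at a time within $1$ of $\log(u/m)$.
\end{lemma}

\begin{proof}
We may assume that $m$ is large. The number of leaves never decreases. While it is below $m/16$, the leaves have total weight at most $m/8$. In that case, each of the last $\lfloor m/2\rfloor$ steps in the growth of $T_m$ increases it with conditional probability at least $1/2$. A binomial tail bound shows that $T_m$ has at least $m/16$ leaves outside an event of probability $e^{-cm}$. Every leaf other than vertex $1$ is childless.

The birth time of $u$ is $\sum_{j=m}^{u-1}\zeta_j/(j+2\beta)$, where the $\zeta_j$ are iid $\text{Exp}(1)$. Its mean is $\log(u/m)+O(1/m)$. The centered sums form a martingale $M_u$, and for $|r|\leq m/4$,
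$$\log\E e^{rM_u}\leq\sum_{j\geq m}\frac{r^2}{(j+2\beta)^2}\leq\frac{Cr^2}{m}.$$
Doob's maximal inequality with $r=\pm cm$ gives $\prob(\sup_u|M_u|>1/2)\leq2e^{-cm}$.
\end{proof}

\end{document}
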